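# Optimal Trade-offs between Sparsity and Accuracy in Strongly Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many stochastic subgradients are needed when the solution of a regularized problem must be sparse as well as accurate. We consider unconstrained Euclidean $\ell_1$-regularized problems with a $\mu$-strongly convex loss, gradient variance $\sigma^2>0$ and an $s$-sparse minimizer. The goal is an $\epsilon$-optimal point with fewer than $q$ nonzeros outside the optimal support. For smooth loss with condition number $\kappa\ge10$, $s\ge C\log(\kappa s)$, dimension at least $s+10q$ and small $\epsilon$, we prove that the minimax number of oracle calls is
$$\Theta\Big(\big(1+\tfrac{\kappa s}{q}\big)\frac{\sigma^2}{\mu\epsilon}\Big).$$
The optimal rate is therefore compatible with order $\kappa s$ spurious nonzeros, and in the worst case with no fewer. The lower bound holds for all randomized methods, even with dense queries and unlimited computation. The upper bound is attained by two runs of regularized dual averaging followed by rounding. For non-smooth loss, a further term of order $s/(q\epsilon^2)$ appears, and it is unavoidable if $s$ is also at least logarithmic in $1/\epsilon$. Under similar conditions, we determine the effect of a nondegeneracy margin for smooth loss, and the trade-off for rank under nuclear-norm regularization.

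## 1 Introduction

Sparse models are often trained by solving a regularized stochastic optimization problem
$$\min_{x\in\mathbb R^n}\{\phi(x):=f(x)+h(x)\},\qquad h(x)=\lambda\|x\|_1,\tag{1}$$
where $\lambda\ge0$ and the expected loss $f$ is accessed through stochastic subgradients of variance at most $\sigma^2$. Following Chen, Lin and Peña [6], we assume that for some $L\ge\mu>0$ and $M\ge0$,
$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle g,y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|\tag{2}$$
for all $x,y$ and $g\in\partial f(x)$. The norm is Euclidean, and $\kappa:=L/\mu$. Smooth loss corresponds to $M=0$.

Truncated gradient [11], regularized dual averaging (RDA) [20] and their successors pursue two goals: fast convergence and a sparse solution. The optimal RDA (ORDA) method of [6] addresses both. Its multi-stage version reaches accuracy $\epsilon$ with the optimal number of oracle calls, of order
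$$\mathcal N(\epsilon):=\sqrt\kappa\,\log\frac{2\mu D^2}{\epsilon}+\frac{\sigma^2+M^2}{\mu\epsilon},\tag{3}$$
where $D$ bounds the norm of the minimizer $x^*$. To promote sparsity, it outputs the result of a proximal mapping. The evidence for sparsity is empirical, however. Identification theorems [12, 8] do not fill this gap, since they concern a fixed nondegenerate problem after sufficiently many iterations.

In this paper we show that the two goals conflict, and we find the rate at which one is exchanged for the other. Suppose that $x^*$ has at most $s$ nonzeros, and call a nonzero of the output *spurious* if $x^*$ vanishes there. The answer is governed by
$$k_\epsilon:=s\Big(\kappa+\frac{M^2}{\mu\epsilon}\Big).\tag{4}$$
We have three main results.

1. We give a method that finds an $\epsilon$-optimal point with fewer than $q$ spurious nonzeros in $O\big(\mathcal N(\epsilon\min\{1,q/k_\epsilon\})\big)$ calls. It needs no margin, incoherence or signal-strength condition, and the bound is independent of $n$.

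2. We prove a matching lower bound for $\kappa\ge10$, $\epsilon\le c\mu D^2$ and $n\ge s+10\min\{q,k_\epsilon\}$. The term in $\sigma^2$ is optimal for every $q\ge1$ once $s\ge C\log k_\epsilon$. The other terms are optimal when $s$ is large and $q$ is at least a fixed multiple of $s$.

3. For smooth loss, we extend both bounds to problems with a nondegeneracy margin. There are three regimes, and a final proximal step of the kind used in [6] is optimal in the regime of large margins.

The first two results also hold for the rank of the output under nuclear-norm regularization.

## 2 Preliminary and Notations

A call to the oracle at $x$ returns $G(x,\xi)$ for a fresh sample $\xi$, where
$$\mathbb E\,G(x,\xi)=f'(x)\in\partial f(x),\qquad\mathbb E\|G(x,\xi)-f'(x)\|^2\le\sigma^2.\tag{5}$$
An *instance* is a loss and an oracle satisfying (2) and (5), with $\|x^*\|\le D$ and $\|x^*\|_0\le s$, where $s\ge1$. We write $S^*=\operatorname{supp}x^*$ and $\phi^*=\phi(x^*)$.

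When $M=0$, we may also require a *margin* $\delta\in[0,\lambda]$, meaning that $|\nabla_if(x^*)|\le\lambda-\delta$ for all $i\notin S^*$. The value $\delta=0$ imposes no condition. We always take $\delta=0$ when $M>0$.

A *method* knows $n$ and all these parameters. It may randomize, query arbitrary points and use unlimited computation. For an integer $q\ge1$, let $N^*(\epsilon,q)$ be the least $N$ such that some method making $N$ calls returns, on every instance, a point $\widehat x$ with
$$\Pr\big(\phi(\widehat x)-\phi^*\le\epsilon\ \text{ and }\ |\operatorname{supp}\widehat x\setminus S^*|<q\big)\ge\tfrac34.$$
In particular, $q=1$ asks for $\operatorname{supp}\widehat x\subseteq S^*$. Our bounds are stated through the *effective accuracy*
$$\eta^*:=\min\{\epsilon,\max\{\eta_1,\eta_2,\eta_3\}\},\qquad\eta_1=\frac{\epsilon q}{k_\epsilon},\quad\eta_2=\delta q\sqrt{\frac{\epsilon}{L(s+q)}},\quad\eta_3=\frac{\delta^2q}{L}.\tag{6}$$

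We set $\omega(t)=\frac L2t^2+Mt$. The vector $x_T$ equals $x$ on $T$ and is zero elsewhere. The letters $c,C$ and the symbols $O,\Theta$ involve only absolute positive constants.

We use one known convergence result ([6, Corollary 2]; see also [9]). Let $\widetilde h$ be a convex regularizer, and let $x^\circ$ minimize $\widetilde\phi=f+\widetilde h$ over a closed convex set. After $N+1$ calls from a feasible $x_0$, the output $x$ of ORDA satisfies
$$\mathbb E\,\widetilde\phi(x)-\widetilde\phi(x^\circ)\le C_0\Big(\frac{L\|x_0-x^\circ\|^2}{N^2}+\frac{\sigma^2+M^2}{\mu N}\Big)\tag{7}$$
for an absolute constant $C_0$. Standard restarting gives the following form.

**Lemma 1** *Let $0<\eta\le\mu D^2$, and let the feasible set contain $0$. There is a procedure $\mathrm{Solve}(\widetilde h,\eta)$ that makes $O(\mathcal N(\eta))$ calls and has expected error at most $\eta\max\{1,\|x^\circ\|^2/D^2\}$.*

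All proofs are given in the Appendix.

## 3 Sparse Regularized Dual Averaging Method

An accurate solution may have many small coordinates that are jointly important, so deleting them can be costly. Algorithm 1 rounds them without bias instead, using Maurey's sampling argument (see [17]). Before rounding, it solves the problem a second time with the cost of rounding added to the regularizer. Penalizing only the coordinates outside a pilot support is an idea familiar from multi-stage convex relaxation [21].

---

**Algorithm 1** Sparse ORDA

**Input Parameters**: An integer $q\ge1$ and an accuracy $\eta\in(0,\mu D^2]$. Set $p=\lfloor q/2\rfloor$.

1. Compute $\bar x=\mathrm{Solve}(h,\eta)$.
2. Set $T=\{i:|\bar x_i|>t\}$, where $t=\sqrt{32\eta/(\mu q)}$.
3. Compute $\widetilde x=\mathrm{Solve}(h+P,\eta)$, where $P(x)=\omega(\|x_{T^c}\|_1/\sqrt p)$. If $p=0$, $P$ stands for the constraint $x_{T^c}=0$.
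4. Let $v=\widetilde x_{T^c}$. If $v=0$, set $\widehat x=\widetilde x$. Otherwise draw $i_1,\dots,i_p$ independently with probabilities $|v_i|/\|v\|_1$, and set
$$\widehat x=\widetilde x_T+\frac{\|v\|_1}{p}\sum_{j=1}^p\operatorname{sign}(v_{i_j})e_{i_j}.$$

**Output**: $\widehat x$

---

The algorithm does not use $s$. The proximal mapping of $h+P$ is soft-thresholding with a larger threshold on $T^c$, which can be found by sorting.

### 3.1 Convergence Rate

**Theorem 1** *Algorithm 1 makes $O(\mathcal N(\eta))$ calls. Its output has fewer than $q$ spurious nonzeros with probability at least $7/8$, and*
$$\mathbb E\,\phi(\widehat x)-\phi^*\le2\eta+180\,\frac{\kappa s}{q}\,\eta+43M\sqrt{\frac{s\eta}{\mu q}}.\tag{8}$$

When $\sigma+M>0$ and the budget $N$ is large, we can take $\eta$ of order $(\sigma^2+M^2)/(\mu N)$. The rate is then
$$O\Big(\big(1+\tfrac{\kappa s}{q}\big)\frac{\sigma^2+M^2}{\mu N}+\frac{M(\sigma+M)}{\mu}\sqrt{\frac{s}{qN}}\Big).$$

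### 3.2 Problems with a Margin

With a margin, two simpler ways of finishing become available.

**Theorem 2** *Let $M=0$, $\delta>0$, $0<\eta\le\mu D^2$ and $\bar x=\mathrm{Solve}(h,\eta)$.*

*(i) Delete all entries of $\bar x$ of magnitude at most $8\eta/(\delta q)$. In expectation, the result has at most $q/8$ spurious nonzeros and error at most $2\eta+64L(s+q)\eta^2/(\delta q)^2$.*

*(ii) Let $\widehat G$ be the average of $1+\lceil\sigma^2/(\mu\eta)\rceil$ calls at $\bar x$, and minimize $\langle\widehat G,x\rangle+h(x)+\frac L2\|x-\bar x\|^2$. In expectation, the result has at most $14L\eta/\delta^2$ spurious nonzeros and error at most $2\eta$.*

Part (ii) is a mini-batch proximal step, as advocated in [6, 22]. Choosing the best of the three procedures gives our upper bound.

**Corollary 1** *For $0<\epsilon\le\mu D^2$ and all $n,s,q\ge1$, we have $N^*(\epsilon,q)\le C\,\mathcal N(\eta^*)$.*

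## 4 Lower Bounds for Sparse Solutions

Corollary 1 obtains a sparse $\epsilon$-solution at the cost of an unrestricted $\eta^*$-solution. Our main theorem shows that this cost is necessary.

**Theorem 3** *Let $\kappa\ge10$, $0<\epsilon\le c\mu D^2$, $s\ge C\log k_\epsilon$ and $n\ge s+10\min\{q,k_\epsilon\}$.*

*(i) Even for oracles with additive Gaussian noise of known covariance,*
$$N^*(\epsilon,q)\ge\frac{c\,\sigma^2}{\mu\eta^*}.$$

*(ii) For every $\alpha>0$ there is $s_0=s_0(\alpha,\epsilon,L,M,\mu,D)$ such that, if also $s\ge s_0$ and $q\ge\alpha s$, then $N^*(\epsilon,q)\ge c\,\mathcal N(\eta^*)$.*

The hard loss is nearly flat on an $\ell_1$-ball that contains only dense points, and steep outside it. A narrow valley leads from the ball to a random sparse point, and a fixed query detects this valley only with exponentially small probability. To make the sparse point the exact minimizer, the loss must be tilted toward it, which would reveal the valley. We therefore confine the tilt to a neighborhood of the minimizer of a second, independent problem. A method must solve that problem to accuracy of order $\eta^*$ before it sees the tilt.

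For smooth loss, the conditions on $s$ and $n$ do not involve $\epsilon$. The result thus holds in fixed dimension as $\epsilon\to0$.

**Corollary 2** *Let $M=\delta=0$, $\sigma>0$, $\kappa\ge10$, $s\ge C\log(\kappa s)$ and $n\ge s+10\min\{q,\kappa s\}$. For all sufficiently small $\epsilon$,*
$$N^*(\epsilon,q)=\Theta\Big(\big(1+\tfrac{\kappa s}{q}\big)\frac{\sigma^2}{\mu\epsilon}\Big).$$

We note three further consequences, for $\sigma>0$ and under the hypotheses of Theorem 3.

- Without a margin, a method that succeeds with $O(\sigma^2/(\mu\epsilon))$ calls must allow $q\ge c\,k_\epsilon$. No choice of the final step avoids this.
- For non-smooth loss, $N^*(\epsilon,q)\ge c\,\sigma^2M^2s/(\mu^2q\epsilon^2)$. At a fixed ratio $q/s$, the dimension-free rate is $1/\sqrt N$, despite strong convexity.
- For $M=0$, $\delta>0$ and $q=1$, the complexity is, up to the additive logarithmic term of (3), of order
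$$\frac{\sigma^2}{\mu}\Big(\frac1\epsilon+\min\Big\{\frac{\kappa s}{\epsilon},\ \frac1\delta\sqrt{\frac{Ls}{\epsilon}},\ \frac{L}{\delta^2}\Big\}\Big).\tag{9}$$
The three terms in the minimum are attained by Algorithm 1, by thresholding and by a proximal step, respectively.

## 5 Extension to Low-Rank Solutions

Now let $x$ be an $n\times n$ matrix, $\|\cdot\|$ the Frobenius norm and $h=\lambda\|\cdot\|_{\rm nuc}$ the nuclear-norm regularizer. Assume $\operatorname{rank}x^*\le s$. For $q\ge s$, define $N^*_{\rm rk}(\epsilon,q)$ as before, with the requirement $\operatorname{rank}\widehat x\le q$.

**Theorem 4** *For $q\ge s$, Corollary 1 and Theorem 3 hold for $N^*_{\rm rk}(\epsilon,q)$, under the same hypotheses, with $\eta^*=\epsilon\min\{1,q/k_\epsilon\}$. The same is true for vectors with $h=\lambda\|\cdot\|_1$ and the requirement $\|\widehat x\|_0\le q$.*

Here the extra cost comes from having to explore the loss through its gradients. Suppose that a smooth $f$ were known up to a linear term. Then $N$ calls would give $f+\langle\zeta,\cdot\rangle$ with $\mathbb E\|\zeta\|^2\le\sigma^2/N$. The best $s$-sparse point $\widehat x$ of the perturbed problem has error at most $\|\zeta\|\|\widehat x-x^*\|$, hence at most $2\|\zeta\|^2/\mu$ by strong convexity. With the oracle alone, Theorem 4 shows that the same task costs a factor of order $\kappa$ more.

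## 6 Related Works

Table 1 compares our guarantees with those of ORDA.

| Method | Loss | Requirement on $\widehat x$ | Coefficient of $\sigma^2/(\mu\epsilon)$ |
|---|---|---|---|
| ORDA [6] | general | none | $1$ |
| Algorithm 1 | smooth | fewer than $q$ spurious nonzeros | $1+\kappa s/q$ |
| Algorithm 1 | general | fewer than $q$ spurious nonzeros | $1+k_\epsilon/q$ |
| Corollary 1 | smooth, with margin | fewer than $q$ spurious nonzeros | $\epsilon/\eta^*$ |
| Theorem 4 | general | rank at most $q$, where $q\ge s$ | $1+k_\epsilon/q$ |

Table 1: The noise term of the oracle complexity, up to constants. The last four rows are optimal under the hypotheses of Theorem 3(i).

Lee and Wright [12] and Duchi and Ruan [8] prove identification results for dual averaging, and Dai et al. [7] do so for a variance-reduced method. These results assume nondegeneracy. Stochastic methods for sparse statistical recovery [2, 18] aim at logarithmic dependence on the dimension under other assumptions on the noise and design. The oracle lower bounds of [15, 1] place no sparsity requirement on the output, even when the minimizer is sparse.

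With exact information, the trade-off between accuracy and sparsity was studied by Shalev-Shwartz, Srebro and Zhang [17]. Axiotis and Sviridenko [4] match any $s$-sparse comparator using $O(\kappa s)$ nonzeros, and Lin, Mirrokni and Woodruff [14] study the corresponding computational barrier for least squares. The scale $\kappa s$ is thus known in that setting, where the comparator need not be a global minimizer. In our setting it is one, so any level of sparsity down to that of $x^*$ can be reached, and the question is the cost in stochastic gradients.

Two statistical results are closest in spirit to our lower bound. Leeb and Pötscher [13] show that estimators which select the zeros consistently have poor worst-case risk. Zhang, Wainwright and Jordan [23] show, under a complexity assumption, that polynomial-time regression estimators with sparse output lose a factor depending on the conditioning. Theorem 3 is unconditional in the oracle model and gives the whole trade-off in $q$. Its part (ii) uses the chain functions of [15, 16], with the randomization and radial truncation techniques of [19, 5].

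## 7 Conclusions and Future Works

Under the conditions of Theorem 3, finding a sparse $\epsilon$-solution is as hard as finding an unrestricted $\eta^*$-solution. Without a margin, sparsity is free down to about $k_\epsilon$ spurious nonzeros. Below that level, the noise term grows in inverse proportion to their number.

Several cases remain open. The lower bounds do not cover $s<C\log k_\epsilon$, or the deterministic terms when $q$ is much smaller than $s$. Margins are treated only for smooth loss. Our hard losses are not quadratic, and it would be interesting to determine the trade-off for least squares.

## Appendix A: Proofs of the Upper Bounds

Fix $g^*\in\partial f(x^*)$ with $-g^*\in\partial h(x^*)$.

**Proof of Lemma 1.** Let $R_j=2^{-j}D$, and let $J\ge0$ be the least index with $\mu R_J^2\le\eta$. Start at $x_0=0$. For $j=0,\dots,J$, obtain $x_{j+1}$ by running ORDA from $x_j$ with
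$$N_j=\Big\lceil4\sqrt{C_0\kappa}+\frac{16C_0(\sigma^2+M^2)}{\mu^2R_j^2}\Big\rceil.$$
Put $A=\max\{1,\|x^\circ\|^2/D^2\}$. If $\mathbb E\|x_j-x^\circ\|^2\le AR_j^2$, then (7) bounds the expected error of $x_{j+1}$ by $A\mu R_j^2/8$. Strong convexity then gives $\mathbb E\|x_{j+1}-x^\circ\|^2\le AR_{j+1}^2$. By induction, the final expected error is at most $A\eta$. Since $\mu R_J^2\ge\eta/4$, the total number of calls is $O(\mathcal N(\eta))$. ∎

**Proof of Theorem 1.** Put $r^2=2\eta/\mu$, so that $\mathbb E\|\bar x-x^*\|^2\le r^2$ and $t=4r/\sqrt q$.

*Sparsity.* We have $\mathbb E|T\setminus S^*|\le r^2/t^2=q/16$. Thus $|T\setminus S^*|<q/2$ with probability at least $7/8$. Step 4 adds at most $q/2$ nonzeros outside $T$.

*Rounding.* Condition on $T$ and $\widetilde x$. If $p\ge1$, then
$$\|\widehat x\|_1=\|\widetilde x\|_1,\qquad\mathbb E\widehat x=\widetilde x,\qquad\mathbb E\|\widehat x-\widetilde x\|^2\le\|v\|_1^2/p.$$
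By (2) and Jensen's inequality, $\mathbb E\phi(\widehat x)\le\phi(\widetilde x)+P(\widetilde x)$. For $p=0$ this is trivial.

*The second run.* Let $x^\circ$ minimize $\phi+P$, and put $\Gamma=(\phi+P)(x^\circ)-\phi^*$. Then $\frac\mu2\|x^\circ-x^*\|^2\le\Gamma$, so $\|x^\circ\|^2\le2D^2+4\Gamma/\mu$. Lemma 1 and $\eta\le\mu D^2$ give
$$\mathbb E[\phi(\widehat x)\mid\bar x]-\phi^*\le\Gamma+\eta\Big(2+\frac{4\Gamma}{\mu D^2}\Big)\le2\eta+5\Gamma.\tag{10}$$

*Bounding $\Gamma$.* Let $\rho=\|x^*_{T^c}\|$, so that $\rho\le\|\bar x-x^*\|+t\sqrt s$. We use two comparison points. First, $P(x_T^*)=0$ and $\langle g^*,x^*_T-x^*\rangle=h(x^*)-h(x_T^*)$, so (2) gives $\Gamma\le\omega(\rho)$. Second, if $q\ge2$, then $p\ge q/3$ and $\Gamma\le P(x^*)\le\omega(\rho\sqrt{3s/q})$. For all $q\ge1$, therefore,
$$\Gamma\le\omega\big(\rho\min\{1,\sqrt{3s/q}\}\big)\le\omega\big(\sqrt{3s/q}\,\|\bar x-x^*\|+t\sqrt s\big).$$
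The last argument has root mean square at most $6r\sqrt{s/q}$. Hence $\mathbb E\Gamma\le\omega(6r\sqrt{s/q})$, and (10) gives (8). ∎

**Proof of Theorem 2.** Let $F(x)=f(x)-f(x^*)-\langle g^*,x-x^*\rangle$. It is nonnegative and $L$-smooth, so $\|\nabla F\|^2\le2LF$. Moreover,
$$\phi(x)-\phi^*=F(x)+\sum_i(\lambda|x_i|+g_i^*x_i).\tag{11}$$
Each summand is nonnegative, and is at least $\delta|x_i|$ for $i\notin S^*$. Thus $\mathbb EF(\bar x)\le\eta$, and $Z:=\sum_{i\notin S^*}|\bar x_i|$ satisfies $\mathbb EZ\le\eta/\delta$. In each part, let $\widehat x$ be the result and $\Delta=\widehat x-\bar x$.

(i) Put $t=8\eta/(\delta q)$. There are at most $Z/t$ spurious nonzeros, and $\mathbb EZ/t\le q/8$. Also $\|\Delta\|^2\le st^2+tZ$, whose mean is at most $(s+q)t^2$. Deleting entries does not increase the sum in (11), while
$$F(\widehat x)\le F(\bar x)+\sqrt{2LF(\bar x)}\,\|\Delta\|+\tfrac L2\|\Delta\|^2\le2F(\bar x)+L\|\Delta\|^2.$$
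Taking expectations proves the claim.

(ii) Put $\zeta=\widehat G-\nabla f(\bar x)$, so that $\mathbb E\|\zeta\|^2\le\mu\eta$. Smoothness of $f$ and strong convexity of the proximal objective give
$$\phi(\widehat x)\le\phi(\bar x)-\tfrac L2\|\Delta\|^2+\|\zeta\|\|\Delta\|\le\phi(\bar x)+\|\zeta\|^2/(2L).$$
This proves the error bound. A spurious index has $|L\bar x_i-\widehat G_i|>\lambda$, so either $L|\bar x_i|>\delta/2$ or $|\widehat G_i-g_i^*|>\delta/2$. The number of such indices is at most $2LZ/\delta+4\|\widehat G-g^*\|^2/\delta^2$. Since $\mathbb E\|\widehat G-g^*\|^2\le3L\eta$, its mean is at most $14L\eta/\delta^2$. ∎

**Proof of Corollary 1.** Take $\eta=c\eta^*$. Use Theorem 1, 2(i) or 2(ii), according to whether $\eta_1$, $\eta_2$ or $\eta_3$ is largest. For small $c$, the expected error is at most $\epsilon/8$, and the sparsity requirement fails with probability at most $1/8$. Markov's inequality completes the proof. ∎

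## Appendix B: Proof of the Lower Bound

It suffices to verify (2) for one vector $g$ at each point. The function is then convex, and (2) extends to all subgradients by limits and convex combinations.

### B.1 Hiding a minimizer

A *key* is a random function $\psi:\mathbb R^d\to\mathbb R$, with an oracle, that satisfies (2) with parameters $(2\mu,L-\mu,M/2)$ in place of $(\mu,L,M)$. Its minimizer $\theta$ must have positive entries and norm at most $D/2$. For a method interacting with a key, let $u_1,\dots,u_N$ be its queries and $u_{N+1}$ its output.

**Lemma 2** *Let $\kappa\ge10$ and $0<r\le D/30$.*

*(a) Suppose $\sigma>0$ and $16\mu r\sqrt N\le\sigma$. There is a key with additive Gaussian noise of covariance $\frac{\sigma^2}{2d}I$ such that, for every method and each $t\le N+1$, $\Pr(\|u_t-\theta\|<r)\le e^{-d/8}$.*

*(b) Suppose $68\mu r\sqrt N\le M$ or $r\le\frac D{30}e^{-5N/\sqrt\kappa}$. For $d\ge d_0(N,L,M,\mu,D)$, there is a key with an exact oracle such that, for every method, $\Pr(\min_t\|u_t-\theta\|<r)\le1/20$.*

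**Proof.** (a) Let $b=2r/\sqrt d$. Draw $\theta$ uniformly from $\{b,3b\}^d$, and set $\psi(u)=\mu\|u-\theta\|^2$. Then $\|\theta\|\le6r\le D/2$. The center $\theta_0=2b\mathbf 1$ has $\|\theta-\theta_0\|=2r$.

Let $Q$ be the joint law of $\theta$ and the run when the oracle uses $\theta_0$ in place of $\theta$. Under $Q$, $u_t$ is independent of $\theta$. The event $\|u_t-\theta\|<r$ requires $\theta-\theta_0$ to have a component larger than $\sqrt3r$ in the direction of $u_t-\theta_0$. By Hoeffding's inequality, its $Q$-probability is at most $e^{-3d/8}$.

The two oracles differ by a constant vector of norm $4\mu r$. The likelihood ratio therefore has second moment $\exp(32N\mu^2r^2d/\sigma^2)\le e^{d/8}$ under $Q$. The Cauchy–Schwarz inequality gives the claim.

(b) It suffices to treat the largest admissible $r$. We first define a convex Lipschitz function $g$ on $\mathbb R^\nu$, with a parameter $\gamma\ge0$. Let $v^*$ minimize $g(v)+\frac{3\mu}2\|v\|^2$. We arrange that, at $\gamma=0$,
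$$\|v^*\|<D/4,\qquad\|(v_j^*)_{j>N}\|>2r.\tag{12}$$

Under the first hypothesis we may assume $N\ge1$, since $N=0$ satisfies the second. Take $\nu=2N$ and
$$g(v)=12\mu r\sqrt\nu\,\max_{j\le\nu}(-v_j-j\gamma).$$
This function is $(M/4)$-Lipschitz. At $\gamma=0$, all entries of $v^*$ equal $4r/\sqrt\nu$, so (12) holds.

Under the second hypothesis take
$$g(v)=\frac L8\sum_{j=1}^\nu\chi(v_{j-1}-v_j-\gamma).$$
Here $v_0=A>0$ is a constant, and $\chi(t)=t_+^2/2$ for $t\le2A$, continued by its tangent. This function is $(L/2)$-smooth. Let $\varrho\in(0,1)$ solve $(1-\varrho)^2=24\varrho/\kappa$. Since $(1-\varrho)^2/\varrho\ge\log^2\varrho$, we have $\varrho\ge e^{-5/\sqrt\kappa}$. At $\gamma=0$, the stationarity equations are solved by
$$v_j^*=A\,\frac{\varrho^j+\varrho^{2\nu+1-j}}{1+\varrho^{2\nu+1}}.$$
The ratio $\|(v_j^*)_{j>N}\|/\|v^*\|$ tends to $\varrho^N$ as $\nu\to\infty$. Choose $\nu$ so that it exceeds $\varrho^N/2$, and $A$ so that $\|v^*\|=D/5$. Again (12) holds.

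In both cases, continuity lets us fix $0<\gamma\le r/\sqrt\nu$ so that (12) still holds. Let $g_t$ keep the first $t$ terms of the maximum or sum. It depends only on $v_1,\dots,v_t$, and
$$|v_j|<\gamma/2\ \text{ for all }j\ge t\quad\Longrightarrow\quad g=g_t\text{ near }v.\tag{13}$$

Take $\nu$ disjoint blocks of $b=\lfloor d/\nu\rfloor$ coordinates. Let $E_j$ have independent uniform entries $\pm b^{-1/2}$ on block $j$ and zeros elsewhere, and let $E$ be the matrix with these orthonormal columns.

Fix a smooth $\tau:[0,\infty)\to[0,2]$ with $0\le\tau'\le1$, equal to the identity on $[0,1]$ and constant on $[3,\infty)$. For $R\ge D$, put $\pi(u)=R\tau(\|u\|/R)u/\|u\|$. This map is 1-Lipschitz, bounded by $2R$, and the identity on the ball of radius $R$. Its Jacobian is $(C/R)$-Lipschitz, independently of $d$. Define
$$\psi(u)=g(E^\top\pi(u))+\tfrac{3\mu}2\|u\|^2.$$
The oracle applies the chain rule to the least-norm subgradient of $g$.

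The nonlinearity of $\pi$ changes the linearization error between $u$ and $u'$ by at most $C\operatorname{Lip}(g)\|u'-u\|^2/R$. Choose $R$, independently of $d$, so that this is at most $\frac\mu2\|u'-u\|^2$. Then $\psi$ satisfies (2) with parameters $(2\mu,L/2+4\mu,M/2)$, and $L/2+4\mu\le L-\mu$. The point $Ev^*$ is a local minimizer, hence the global one.

Consider a simulated run in which call $t$ is answered using $g_t$. In this run $u_t$ is independent of $E_t,\dots,E_\nu$. For $j\ge t$, Chebyshev's inequality gives
$$\Pr\big(|\langle E_j,\pi(u_t)\rangle|\ge\gamma/2\big)\le16R^2/(b\gamma^2).$$
For large $d$, with probability at least $19/20$ none of these events occurs. In that case the simulated and true runs coincide, by (13) and induction. For all $t\le N+1$ we then have
$$\|u_t-Ev^*\|\ge\|\pi(u_t)-Ev^*\|\ge2r-\gamma\sqrt\nu/2\ge r.$$

Finally, the vector $|Ev^*|$ of entrywise absolute values is not random. Translate $\psi$ by this vector plus a small positive multiple of $\mathbf1$. The minimizer becomes positive, with norm at most $D/2$. ∎

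### B.2 Hiding a sparse point

For $m>d$ and $a>0$, let
$$x_0=a\mathbf1\in\mathbb R^m,\qquad K=\{x:\|x-x_0\|_1\le ma/4\}.$$
For a uniformly random $d$-subset $S$ of $\{1,\dots,m\}$, put
$$x_S=\frac{ma}{d}\mathbf1_S,\qquad K_S=\operatorname{conv}(K\cup\{x_S\}).$$
In the rest of this appendix, $x_S$ denotes this particular point.

**Lemma 3** *For each fixed $x\in\mathbb R^m$, its Euclidean projections onto $K$ and $K_S$ coincide with probability at least $1-e^{-d/32}$. If $\|x\|_0\le m/2$, then $\operatorname{dist}(x,K)\ge a\sqrt m/4$.*

**Proof.** Let $p$ be the projection onto $K$ and $g=x-p$. We may assume $g\ne0$. The projections coincide if $\langle g,x_S-p\rangle\le0$. Since $p$ maximizes $\langle g,\cdot\rangle$ on $K$,
$$\langle g,x_S-p\rangle=ma\Big(\frac1d\sum_{i\in S}g_i-\frac1m\sum_{i=1}^mg_i-\frac{\|g\|_\infty}4\Big).$$
By Hoeffding's inequality for sampling without replacement [10], this is positive with probability at most $e^{-d/32}$.

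If $\|x\|_0\le m/2$, then $\|x-x_0\|_1\ge ma/2$. Every point of $K$ is thus at $\ell_1$-distance at least $ma/4$ from $x$, which gives the second claim. ∎

### B.3 Proof of Theorem 3

Write $\eta=\eta^*$, $k=k_\epsilon$ and $d=\lfloor s/2\rfloor\ge s/3$. Set $r^2=2\cdot10^8\eta/\mu$. For small $c$ we have $r\le D/30$. We prove the following claim.

> If $N$ satisfies the condition of Lemma 2(a), or satisfies that of Lemma 2(b) with $d\ge d_0$ and $Ne^{-d/32}\le1/20$, then every method making $N$ calls succeeds with probability at most $1/4$ on some instance.

The claim implies the theorem. Indeed, the three conditions in Lemma 2 hold when $N$ is at most a small multiple of, respectively,
$$\frac{\sigma^2}{\mu\eta},\qquad\frac{M^2}{\mu\eta},\qquad\sqrt\kappa\log\frac{2\mu D^2}{\eta}.$$
The first gives (i). If $q\ge\alpha s$, then $\eta\ge\epsilon\min\{1,\alpha s/k\}$, and $s/k$ does not depend on $s$. The last two quantities are then bounded independently of $s$, $q$ and $\delta$. The requirements on $d$ therefore hold for $s\ge s_0$, which gives (ii).

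Let $\psi$ be the key from Lemma 2. If $\eta=\epsilon$, take
$$f(u,y)=\psi(u)+\mu\|y\|^2-\lambda\langle\mathbf1,u\rangle,$$
where $y$ collects the remaining coordinates. This is an admissible instance with minimizer $(\theta,0)$. The error is at least $\mu\|u-\theta\|^2$, which exceeds $\epsilon$ at the output with probability at least $19/20$.

From now on assume $\eta<\epsilon$. Then $\eta\ge\eta_1,\eta_2,\eta_3$. In particular, $q<k$ and $\eta\ge\epsilon/k$.

**Step 1: parameters.** Use the sets of Section B.2, with $S$ independent of $\psi$ and
$$m=d+10q,\qquad w^2=\frac{200\,\epsilon s}{\mu k},\qquad a=\frac{4w}{\sqrt m}.$$
Let $W(t)=(Lt^2+Mt)/4$. Since $w^2\ge100\min\{\epsilon/L,\epsilon^2/M^2\}$,
$$W(w/2)>\epsilon.\tag{14}$$
The vector $V=x_S-x_0$ is orthogonal to $x_0$, and
$$\|V\|^2=160w^2q/d\le96000\,\eta_1/\mu.$$
Thus $\|x_S\|^2=16w^2+\|V\|^2=O(\epsilon/\mu)$, which is at most $D^2/4$ for small $c$.

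Put
$$\mu_1=\max\Big\{\mu,\frac{\delta^2\min\{s,q\}}{6\eta}\Big\}.$$
Since $\eta\ge\eta_3$, we have $\mu_1\le L/6$. We also have $\mu_1\eta_1/\mu\le\eta$. This is clear if $\mu_1=\mu$. Otherwise $\delta>0$, so $M=0$, and
$$\frac{\mu_1\eta_1}{\mu}=\frac{\delta^2\epsilon q\min\{s,q\}}{6\eta Ls}\le\frac{\eta_2^2}{3\eta}\le\eta.$$

Let $\delta_0=\delta$ if $d\le10q$, and $\delta_0=0$ otherwise. Put $\beta_0=\delta_0\mathbf1-\delta\mathbf1_{S^c}$ and $\beta=2\mu_1V+\beta_0$. Then $\|\beta_0\|^2=\delta^2\min\{d,10q\}\le60\mu_1\eta$, so
$$\|\beta\|^2\le8\mu_1^2\|V\|^2+2\|\beta_0\|^2\le10^6\mu_1\eta\le\mu_1\mu r^2/144.\tag{15}$$

**Step 2: the instance.** Write $z=(u,x,y)\in\mathbb R^d\times\mathbb R^m\times\mathbb R^{n-d-m}$. Define a reference loss, which does not depend on $S$:
$$\begin{aligned}f_0(z)={}&\psi(u)+\mu_1\|x-x_0\|^2+\mu\|y\|^2+W(\operatorname{dist}(x,K))+W(\|y\|)\\&-\lambda\langle\mathbf1,u\rangle-(\lambda-\delta_0)\langle\mathbf1,x\rangle.\end{aligned}$$
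The true loss $f$ is obtained by replacing $K$ with $K_S$ and adding the local tilt
$$B(u,x)=-\langle\beta,x-x_S\rangle\Big(1-\frac{\mu\|u-\theta\|^2+\mu_1\|x-x_S\|^2}{\mu r^2}\Big)_+^2.$$

We first bound the curvature of $B$. Inside the ball of radius $\rho$, the function $\zeta\mapsto(1-\|\zeta\|^2/\rho^2)_+^2$ has gradient of norm at most $2/\rho$ and Hessian of norm at most $8/\rho^2$. Its product with $\langle v,\zeta\rangle$ therefore has a $(12\|v\|/\rho)$-Lipschitz gradient. Apply this with
$$\zeta=\big(\sqrt\mu(u-\theta),\sqrt{\mu_1}(x-x_S)\big),\qquad\rho=\sqrt\mu\,r.$$
By (15), $B$ has a 1-Lipschitz gradient in $\zeta$. Its linearization error is thus at most $(\mu\|\Delta u\|^2+\mu_1\|\Delta x\|^2)/2$ in absolute value. Moreover, $\|\nabla B\|\le\sqrt{\mu_1\mu}\,r\le Lr$, and $\nabla B=0$ when $\|u-\theta\|\ge r$.

Each term involving $W$ is convex, with linearization error at most $\frac L4\|\Delta\|^2+\frac M2\|\Delta\|$ in its own block. Adding the bounds block by block, and using $\mu_1\le L/6$ and $\sqrt3M/2\le M$, shows that $f$ satisfies (2).

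Put $z^*=(\theta,x_S,0)$ and
$$H(z)=\psi(u)+\mu_1\|x-x_0\|^2+\mu\|y\|^2+B(u,x)+\langle\beta_0,x\rangle.$$
This function is $\mu$-strongly convex, and $0\in\partial H(z^*)$ by the choice of $\beta$. The difference $\phi-H$ consists of the two $W$ terms and
$$h(z)-\lambda\langle\mathbf1,u\rangle-\langle\lambda\mathbf1-\delta\mathbf1_{S^c},x\rangle.$$
All three are nonnegative and vanish at $z^*$. Therefore $z^*$ is the minimizer, and
$$\phi(z)-\phi^*\ge W(\operatorname{dist}(x,K_S))+W(\|y\|).\tag{16}$$
We have $\|z^*\|_0=2d\le s$ and $\|z^*\|\le D$. If $M=0$, the partial derivatives of $f$ at the zero coordinates of $z^*$ are $-(\lambda-\delta)$ or $0$, so the margin condition holds.

For both losses, the oracle uses the key's oracle for $\psi$ and exact subgradients for the other terms. For a distance term with projection $p$, it uses
$$\frac L2(x-p)+\frac M4\frac{x-p}{\|x-p\|},$$
read as $0$ when $x=p$. In case (a) it also adds independent Gaussian noise of covariance $\frac{\sigma^2}{2m}I$ to the $x$-block. Thus (5) holds.

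**Step 3: the two losses are hard to distinguish.** Let $\mathbb P_0$ and $\mathbb P$ be the joint laws of $\psi$, $S$ and the run when the oracle is that of $f_0$ and $f$, respectively. Under $\mathbb P_0$ the run is independent of $S$, and it can be simulated using only the key's oracle. Lemmas 2 and 3 therefore apply to it. We show that the total variation distance between the two laws is at most $1/10$.

The mean oracle answers at $z$ can differ only if $\|u-\theta\|<r$ or the two projections of $x$ differ. In case (b), the runs thus coincide except with probability $1/20+Ne^{-d/32}\le1/10$.

In case (a), note that $K_S$ lies in the Euclidean ball of radius $ma$ about $x_0$. A difference of projections therefore changes the mean answer by at most $Lma+M$. The means agree on the $y$-block, and the noise covariance on the other blocks is at least $\frac{\sigma^2}{2m}I$. The chain rule for relative entropy gives
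$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\frac{2mN}{\sigma^2}\Big(L^2r^2e^{-d/8}+(Lma+M)^2e^{-d/32}\Big).$$
Here $N/\sigma^2\le1/(256\mu^2r^2)$, $m\le11k$ and $\kappa\le k$. From $\mu r^2\ge200\epsilon/k$ we get $w^2\le kr^2$, $ma\le14kr$ and $M/(\mu r)\le k$. The relative entropy is thus $O(k^5e^{-d/32})$, which is at most $1/50$ when $s\ge C\log k$. Pinsker's inequality gives the required bound.

**Step 4: failure under the reference law.** Let $\widehat x$ be the $x$-block of the output under $\mathbb P_0$. We judge success by the true objective.

If $\|\widehat x\|_0\le m/2$, Lemma 3 gives $\operatorname{dist}(\widehat x,K_S)\ge w$, except with probability $e^{-d/32}\le1/20$. By (14) and (16), the error then exceeds $\epsilon$.

If $\|\widehat x\|_0>m/2$, then $|\operatorname{supp}\widehat x\cap S^c|$ is hypergeometric, with $10q$ draws and mean at least $5q$. By Hoeffding's inequality, it is less than $q$ with probability at most $e^{-3.2q}<1/20$. All these nonzeros are spurious.

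The success probability is thus at most $1/20$ under $\mathbb P_0$, and at most $1/20+1/10<1/4$ under $\mathbb P$. The same bound holds for some fixed $(\psi,S)$, which proves the claim. ∎

Corollary 2 follows from Corollary 1 and Theorem 3(i), because the logarithmic term in (3) is $o(1/\epsilon)$.

## Appendix C: Proof of Theorem 4

**Upper bound.** Let $\eta=c\eta^*$, $r^2=2\eta/\mu$ and $\bar x=\mathrm{Solve}(h,\eta)$. Put $b=\|\bar x-x^*\|$, so that $\mathbb Eb^2\le r^2$. As in Corollary 1, it suffices to obtain rank at most $q$ and expected error $O\big(\eta+\omega(r\sqrt{s/q})\big)$.

Suppose first that $q\ge2s$, and set $p=q-s\ge q/2$. Let $U$ project onto the span of the top $s$ left singular vectors of $\bar x$. Compute $\widetilde x=\mathrm{Solve}(h+P,\eta)$ with
$$P(x)=\omega\big(\|(I-U)x\|_{\rm nuc}/\sqrt p\big).$$
The proximal mappings are convex problems that require no oracle calls.

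Keep the top $s$ singular values of $\widetilde x$, and round the others as in Step 4 of Algorithm 1. This preserves the nuclear norm and gives rank at most $q$. The rounded singular values sum to at most $\|(I-U)\widetilde x\|_{\rm nuc}$, by the Eckart–Young–Mirsky theorem, since $U\widetilde x$ has rank at most $s$. Hence (10) holds, with $\Gamma\le P(x^*)$.

The same theorem gives $\|(I-U)\bar x\|\le b$. So $(I-U)x^*$ has Frobenius norm at most $2b$ and rank at most $s$. Thus $\Gamma\le\omega(2b\sqrt{s/p})$, as required.

If $s\le q<2s$, we use a rank-restricted proximal step, as in [3]. Let $\widehat G$ be as in Theorem 2(ii), and put $\zeta=\widehat G-f'(\bar x)$ and $\Lambda=L+M/r$. Let $\widehat x$ minimize
$$\langle\widehat G,x\rangle+h(x)+\Lambda\|x-\bar x\|^2$$
over matrices of rank at most $s$. Write $\ell=\|\widehat x-\bar x\|$. Comparing with $x^*$ and using (2),
$$\begin{aligned}\phi(\widehat x)-\phi^*&\le\|\zeta\|b+\Lambda b^2+(M+\|\zeta\|)\ell-\tfrac\Lambda2\ell^2\\&\le\|\zeta\|b+\Lambda b^2+\frac{M^2+\|\zeta\|^2}{\Lambda}.\end{aligned}$$
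The expectation is at most $3\eta+Lr^2+2Mr$. This suffices, since $s/q>1/2$.

**Lower bound.** Use Section B.3 with $\delta=0$. Let $(u,x)$ be the first $d+m$ diagonal entries, and let $y$ collect all other entries. When $\eta=\epsilon$, the $x$-block is omitted as before. The nuclear norm is at least the $\ell_1$-norm of the diagonal, with equality at $z^*$. So the case $\eta=\epsilon$ and Steps 1–3 are unchanged.

For Step 4, let $Y$ be the $m\times m$ principal submatrix of the output with diagonal $\widehat x$. If the output has rank at most $q\le m/2$, the kernel of $Y$ has dimension at least $m/2$. Hence $\|Y-aI\|_{\rm nuc}\ge ma/2$. For each $p\in K$ it follows that
$$\|\widehat x-p\|+\|\widehat y\|\ge\|Y-\operatorname{diag}p\|\ge\frac{ma/2-ma/4}{\sqrt m}=w.$$
Thus $\operatorname{dist}(\widehat x,K)\ge w/2$ or $\|\widehat y\|\ge w/2$. By Lemma 3, (14) and (16), the error exceeds $\epsilon$ with $\mathbb P_0$-probability at least $19/20$. The proof concludes as before.

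For vectors, replace singular values by absolute values of entries, and let $U$ project onto the $s$ coordinates of $\bar x$ of largest magnitude. The upper bound is unchanged. The lower bound is the first case of Step 4, since $q\le m/2$. ∎
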